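\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bg}{\beta^{\mathcal G}}
\newcommand{\Tf}{T_{\mathrm{fuse}}}
\newcommand{\Ts}{T_{\mathrm{split}}}
\newcommand{\Tw}{T_{\mathrm{switch}}}

\title{Counting the Events of Path Algorithms\\ for Clustered Lasso and OSCAR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact path algorithms for clustered Lasso and OSCAR advance by fusing two groups of features, splitting a group, or switching two features inside a group. This paper asks how often each event occurs for a given design with $p$ features and a Gaussian response. For well-conditioned designs, the answer is governed by the eigenvalues of the Gram matrix. If their range and standard deviation are both of order $\rho\ge C/p$, then each type of event occurs at least $c\rho p^2$ times, except with exponentially small probability. The expected number of breakpoints has exactly this order when $\rho\ge(\log p)/p$. For centered responses, it is $o(p^2)$ if and only if the standard deviation of the eigenvalues tends to zero. The three counts also obey laws that do not depend on the design. To leading order, fusions and splits of any given sizes are equally frequent, and groups of size $k$ undergo between $k/2$ and $3k$ switches per split.
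\end{abstract}

\section{Introduction}
A regression model with many features is easier to interpret when features with similar effects share a coefficient. Two convex estimators form such groups from the data alone. For a response $y\in\R^n$ and a design $X\in\R^{n\times p}$, clustered Lasso~\cite{she} minimizes
\begin{equation}\label{cl}
\frac12\|y-X\beta\|^2+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_{i<j}|\beta_i-\beta_j|,
\end{equation}
and OSCAR~\cite{bondell} minimizes
\begin{equation}\label{os}
\frac12\|y-X\beta\|^2+\lambda_1\sum_i|\beta_i|+\lambda_2\sum_{i<j}\max\{|\beta_i|,|\beta_j|\}.
\end{equation}
Both solutions are piecewise linear along a ray $[\lambda_1,\lambda_2]=\eta[\bar\lambda_1,\bar\lambda_2]$. Takahashi and Nomura~\cite{tn} compute these paths in $\mathcal O(np^2+(\Tf+\Ts)np+\Tw n)$ time. Here $\Tf$ and $\Ts$ count the fusing and splitting events, which are the breakpoints of the path, and $\Tw$ counts the switching events, which keep each group sorted. They do not bound these three numbers. In their experiments the total grows quickly with $p$, and switching accounts for about half of it.

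Earlier results on the lengths of regularization paths are of three kinds. Some problems have very short paths: if $X=I_p$ and $\lambda_1=0$, the groups of \eqref{cl} only merge~\cite{hocking}, and this remains true for suitable weighted penalties~\cite{chiquet}. Specially constructed data give long paths, exponential for the Lasso~\cite{mairal} and quadratic for the weighted fused Lasso on a chain~\cite{bento}. Finally, randomly perturbing the design gives polynomial upper bounds for the Lasso~\cite{li,sharma}. None of these results says how long the path of \eqref{cl} or \eqref{os} must be for an ordinary correlated design. We know of no superlinear lower bound that applies to a prescribed design and a typical response.

In this article, we prove such a bound for all three types of events, for every well-conditioned design whose spectrum is spread out. The bound has the correct order for breakpoints and is within a factor $\sqrt{\log p}$ of the correct order for switches. Its proof counts permutations: few orderings of the features are compatible with a quiet stretch of the path, and noise prevents any ordering from being too likely. We then use the symmetry of the penalties to compare the three counts with one another.

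\section{Events for clustered Lasso}
In this section, we describe the path $\beta(\eta)$ of \eqref{cl} in the form needed for counting. Throughout, $\operatorname{rank}X=p\ge2$ and $\bar\lambda_2>0$. Write the penalty as $\eta J(\beta)$ and put
\[
H=X^\top X,\qquad z=X^\top y,\qquad u(\eta)=z-H\beta(\eta),\qquad d=\eta/p .
\]
We rescale $\eta$ so that $\bar\lambda_2=1/(2p)$. We refer to $\eta$ as time, and a dot denotes a derivative in $\eta$.

\subsection{Optimality condition}
The solution is characterized by $u\in\eta\,\partial J(\beta)$. As in~\cite{tn}, the \emph{fused groups} $G_g$ are the level sets of $\beta$, with values $\cdots<\bg_{-1}<\bg_0=0<\bg_1<\cdots$. Only $G_0$ may be empty. Put $s_i=1$ and $v_i=s_iu_i$; the signs $s_i$ will matter for OSCAR. Let $o(1),\dots,o(p)$ list the features by increasing $v_i$, and call $o^{-1}(i)$ the \emph{rank} of $i$.

If $j$ lies in a higher group than $i$, then $v_j\ge v_i+d$. Hence each group occupies consecutive ranks. For a nonzero group with ranks $q+1,\dots,q+k$, Corollary~1 of~\cite{tn} says that $(v_i/\eta)_{i\in G_g}$ lies in a \emph{permutohedron}, namely the convex hull of the permutations of $(w_{q+1},\dots,w_{q+k})$, where
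\begin{equation}\label{wcl}
w_j=\bar\lambda_1\operatorname{sign}(\bg_g)+\frac jp-a_0,\qquad a_0=\frac{p+1}{2p}.
\end{equation}

\subsection{Piecewise linearity}
The indexed groups, with the signs of the nonzero coefficients, form the \emph{pattern} of $\beta$. Let $K$ be the number of nonzero groups. Let $P$ be the orthogonal projection onto the span of the $K$ vectors $\sum_{i\in G_g}s_ie_i$, $g\ne0$. The vector $\bar w=Pu/\eta$ has entries $s_i\bar w_g$ on a nonzero group $G_g$, where $\bar w_g$ is the mean of $w_j$ over its ranks. While the pattern is constant,
\begin{equation}\label{velocity}
P\dot\beta=\dot\beta,\qquad PH\dot\beta=-\bar w,\qquad
\dot\beta^\top H\dot\beta=-\frac{u^\top\dot\beta}{\eta}=-\frac{\mathrm d}{\mathrm d\eta}J(\beta).
\end{equation}
In particular, $\dot\beta$ depends on the response only through the pattern.

\subsection{Events in the path}
Let $\gamma_g=\bg_{g+1}-\bg_g$ denote the $K$ \emph{gaps}. For a given pattern, $z$ is in one-to-one correspondence with the coordinates $(\gamma,u/\eta)$. These range over the \emph{cell} $(0,\infty)^K\times\partial J(\beta)$, and $\partial J(\beta)$ is a product with one factor for each group.

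A \emph{fusing event} occurs when a gap reaches zero, and a \emph{splitting event} occurs when a gap leaves zero. When $\bar\lambda_1=0$, a group passing straight through zero counts as one of each; our results also hold if these passages are ignored. A \emph{switching event} occurs when two of the $v_i$ cross. The point $z/\eta$ moves along a ray through a fixed polyhedral tiling. For almost every $z$ this ray misses all faces of codimension two, so it crosses one wall at a time. Since a fusion lowers $K$ by one and a split raises it by one,
\begin{equation}\label{net}
0\le\Tf-\Ts\le p .
\end{equation}

\section{Events for OSCAR}
In this section, we list the changes needed for \eqref{os}. We rescale $\eta$ so that $\bar\lambda_2=1/p$. The groups $G_0,G_1,\dots$ are now the level sets of $|\beta_i|$. The sign $s_i$ is that of $\beta_i$ if $\beta_i\ne0$ and that of $u_i$ otherwise, so $v_i=|u_i|$. In \eqref{wcl} we take $a_0=1/p$. The rest of Section~2 is unchanged; see~\cite{tn}, and~\cite{schneider} for the geometry of the subdifferential.

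The algorithm of~\cite{tn} also updates the sign $s_{o(1)}$ when $u_{o(1)}$ crosses zero. We leave these updates out of $\Tw$. Any two of them are separated by another event, so they do not affect the order of the total.

\section{Number of events and complexity}
All results in this section hold for both estimators under the following assumption.

\begin{assumption}\label{ass}
For a constant $\kappa\ge1$, we have $z\sim N(\mu,\Sigma)$, the eigenvalues of $H$ and $\Sigma$ lie in $[1/\kappa,\kappa]$, $\|\mu\|^2\le\kappa p$, and $0\le\bar\lambda_1\le\kappa$.
\end{assumption}

The design is deterministic. Multiplying $X$ or $y$ by a positive scalar does not change the counts, so the bounds on $H$ and $\Sigma$ only restrict their condition numbers. The assumption covers $y\sim N(X\beta^*,I_n)$ for any $\beta^*$ with $\|\beta^*\|^2=\mathcal O(p)$. It also covers independent $N(0,\tau^2)$ true coefficients at any noise level. A direction $[\bar\lambda_1,\bar\lambda_2]$ chosen independently of $p$ has $\bar\lambda_1=\mathcal O(1/p)$ after our rescaling.

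Let $h$, $\bar\rho$ and $\rho$ be the mean, the standard deviation and the range of the eigenvalues of $H$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. Our main result is a lower bound.

\begin{theorem}\label{lower}
If $\bar\rho\ge\rho/\kappa$ and $\rho p\ge C$, then with probability at least $1-e^{-cp}$,
\[
\min\{\Tf,\Ts,\Tw\}\ge c\rho p^2 .
\]
\end{theorem}

Appendix~\ref{appA} contains the proof. The next theorem shows that $\rho p^2$ is the right scale.

\begin{theorem}\label{upper}
We have
\[
\E\Ts\le C\rho p^2+Cp\log p,\qquad \E\Tw\le C\rho p^2\sqrt{\log p}.
\]
For OSCAR, the term $p\log p$ can be omitted. For the switching events with $\eta\le\eta_1$, the factor $\sqrt{\log p}$ can be replaced by $\sqrt{\log(2+\eta_1)}$.
\end{theorem}

Together with \eqref{net}, this bounds the expected cost of the algorithms of~\cite{tn} by $\mathcal O(np^2(\rho p+\log p))$. Switching contributes only $\mathcal O(n\rho p^2\sqrt{\log p})$. By Theorem~\ref{lower}, any method that lists the breakpoints needs order $\rho p^2$ steps.

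The two theorems leave out designs with a few outlying eigenvalues, for which $\bar\rho$ is much smaller than $\rho$. For centered responses, a refinement of the upper bound settles exactly when the path is subquadratic.

\begin{corollary}\label{iff}
Let $p\to\infty$ with $\kappa$ fixed, $\mu=0$ and $\bar\lambda_1\to0$. Then $\E(\Tf+\Ts)=o(p^2)$ if and only if $\bar\rho\to0$.
\end{corollary}

Theorem~\ref{upper} and Corollary~\ref{iff} are proved in Appendix~\ref{appB}.

To compare the types of events, let $\Tf^{k,l}$ count fusions of two nonzero groups of sizes $k$ and $l$, in either order. Let $\Ts^{k,l}$ count splits of a nonzero group into parts of these sizes. Let $\Ts^k$ and $\Tw^k$ count the splits of, and the switches within, nonzero groups of size $k$.

\begin{theorem}\label{balance}
Let $p\to\infty$ with $\kappa$ fixed and $\rho p/\log p\to\infty$. For fixed $k$ and $l$, the following hold up to additive errors $o(\rho p^2)$:
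\begin{gather}
\E\Tf^{k,l}=\E\Ts^{k,l},\label{b1}\\
\frac k2\,\E\Ts^k\le\E\Tw^k\le3k\,\E\Ts^k,\qquad \E\Tw^2=\E\Ts^2,\label{b2}\\
\E\Ts\le\E\Tw.\label{b3}
\end{gather}
\end{theorem}

The proof is given in Appendix~\ref{appC}. Although the penalty keeps increasing, \eqref{b1} says that each kind of fusion is undone as often as it is performed. When Theorem~\ref{lower} also applies, \eqref{net} and \eqref{b3} show that switching multiplies the expected number of iterations by at least $3/2-o(1)$. This is consistent with the factor of about two observed in~\cite{tn}, although those simulations use strong tied signals that lie outside Assumption~\ref{ass}.

\section{Examples}
In this section, we apply the results to the two kinds of design that appear in~\cite{tn}, and then examine the hypotheses.

First, let $X$ have independent $N(0,1/n)$ entries with $n\ge2p$. With probability at least $1-2e^{-cp}$, its singular values lie within $1.2\sqrt{p/n}$ of one~\cite{ds}. Also $p\bar\rho^2\ge\sum_{i\le p/2<j}H_{ij}^2$. Given well-conditioned columns $i\le p/2$, this sum is at least $c/n$ times a chi-squared variable with $\lfloor p^2/4\rfloor$ degrees of freedom. Thus $\rho$ and $\bar\rho$ are both of order $\sqrt{p/n}$ with probability tending to one. For such $X$,
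\[
\E[\Tf+\Ts\mid X]\asymp p^{5/2}n^{-1/2}\qquad\text{if }2p\le n\le p^3/\log^2p .
\]
For OSCAR the order is $p+p^{5/2}n^{-1/2}$ for all $n\ge2p$. The design is nearly orthonormal once $n\gg p$, but the path has linear length only when $n$ is of order $p^3$ or more.

Second, let the features be dummy variables for $p$ categories whose counts are within a bounded ratio of each other. Then $H$ is diagonal and its eigenvalues are proportional to the counts. If their coefficient of variation stays away from zero, the expected number of breakpoints is of order $p^2$, even though the columns are orthogonal.

The hypothesis $\bar\rho\ge\rho/\kappa$ cannot be dropped from Theorem~\ref{lower}. For $H=I+\mathbf 1\mathbf 1^\top/p$ we have $\rho=1$, yet clustered Lasso never switches, because $u_i-u_j=z_i-z_j$ within each group.

Randomness is needed in Theorem~\ref{upper}. Consider clustered Lasso with $\bar\lambda_1=0$, diagonal $H$ and $p=m+4r+1$, where $m\ge2$. Give $m$ core features $z_i=0$ and distinct values $H_{ii}$ that average to one and are so close to one that no group can break apart. The other features have $H_{ii}=1$; of these, $2r+1$ start above the core and $2r$ below it. The velocity of the central group is proportional to the number of features above it minus the number below. The other features approach it linearly, the outermost fastest, so their arrival times can be prescribed through $z$. If they arrive in twos from alternate sides at suitable times, the central value changes sign $2r$ times. Each change reverses the order of $u_i=-H_{ii}\beta_i$ on the core. Hence $\Tw\ge rm(m-1)$, which can be of order $p^3$, on a path with $\mathcal O(p)$ breakpoints.

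\section{Conclusion}
We estimated the three event counts that determine the cost of exact path algorithms for clustered Lasso and OSCAR. Among well-conditioned designs, every spectrum that remains spread out forces quadratically many events of each type. Almost every fusion is offset by a split, and switches are asymptotically at least as frequent as either. We have not determined the leading constants or whether the logarithms in Theorem~\ref{upper} are needed. Ill-conditioned designs, including the case $p>n$, also remain open.

\section{Broader Impact}
These results help to predict when computing an entire path is affordable. They also show that many fused groups exist only over a very short range of $\eta$, so a group found at one tuning value should be interpreted with care.

\appendix
\section{Proof of Theorem~\ref{lower}}\label{appA}
This section proves three lemmas and then combines them. Since $u^\top\beta\ge0$ and $u\in\eta\,\partial J(\beta)$, we always have
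\begin{equation}\label{basic}
\|\beta\|+\|u\|\le C\|z\|,\qquad \|u\|_\infty\le C\eta .
\end{equation}
Let $\Omega=\{\|z\|\le C\sqrt p\}$, with $C$ chosen so that $\Pr(\Omega)\ge1-e^{-p}$. Put $b=H^{-1}z=\beta+H^{-1}u$. Write $H^{-1}=h'I+Q$ with $\operatorname{tr}Q=0$. The hypotheses give
\[
\|Q\|\le C\rho,\qquad \|Q\|_F^2\ge c\rho^2p .
\]
We may assume that $p$ is large, since $\rho\le\kappa$. We often use that a ball of radius $\mathcal O(\sqrt p)$ in dimension at most $p$ has volume at most $C^p$.

For clustered Lasso, the \emph{signed order} of a vector is the permutation that sorts its entries, with all $s_i=1$. For OSCAR, it consists of the signs of the entries and the permutation that sorts their absolute values. The pair $(o,s)$ at time $\eta$ is the signed order of $\zeta=\beta+u$.

\begin{lemma}\label{law}
Fix $\eta\in(0,1]$, $\delta>0$ and a set $\mathcal S$ of signed orders. At time $\eta$,
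\begin{align}
\Pr(\Omega,\ (o,s)\in\mathcal S)&\le C^p|\mathcal S|/p!,\label{l1}\\
\Pr(\Omega,\ p-K>\delta p)&\le C^p\eta^{\delta p},\label{l2}\\
\Pr(\Omega,\ p-K\le\delta p,\ (o,s)\in\mathcal S)&\le e^{C(\delta+\eta)p}\Pr(\text{signed order of }b\in\mathcal S).\label{l3}
\end{align}
\end{lemma}
\begin{proof}
Both $b$ and $\zeta$ parametrize the graph of $\eta\,\partial J$ bijectively. On a cell, the map $\zeta\mapsto b$ has derivative $P+H^{-1}(I-P)$. Its determinant is that of the compression of $H^{-1}$ to $\ker P$, so it is at most $\kappa^{p-K}$. If $f$ is the Gaussian density of $b$, the density of $\zeta$ is therefore at most $\kappa^{p-K}f(b)\le C^p$. On $\Omega$ we have $\|\zeta\|\le C\sqrt p$, and each signed order occupies at most a fraction $1/p!$ of this ball. This gives \eqref{l1}.

The map $\beta+u\mapsto\beta+u/\eta$ is injective and multiplies volume on a cell by $\eta^{-(p-K)}$. By \eqref{basic}, it sends the points arising from $\Omega$ into a ball of radius $C\sqrt p$. This gives \eqref{l2}. Finally, $\|b-\zeta\|\le C\eta\sqrt p$, so $f(b)\le e^{C\eta p}f(\zeta)$ on $\Omega$. This gives \eqref{l3}.
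\end{proof}

Given a signed order, a \emph{matching} $M$ is a set of disjoint pairs $(i,j)$ such that $j$ immediately follows $i$ in the order and $s_i=s_j=1$. Its \emph{units} are these pairs and the unmatched features. Let $F$ have a column $e_i-e_j$ for each pair. Let $W$ have a column $e_i+e_j$ for each pair and a column $s_ie_i$ for each unmatched feature. Call $M$ \emph{rich} if $F^\top QW$ has at least $c_1p$ singular values that are at least $c_1\rho$.

\begin{lemma}\label{rich}
For a suitable $c_1=c_1(\kappa)>0$, the signed order of $b$ has a rich matching with probability at least $1-e^{-cp}$.
\end{lemma}
\begin{proof}
For $e=e_i-e_j$, let $\theta_{ij}$ be the distance from $Qe$ to the line $\R e$, so that $\theta_{ij}^2=\|Qe\|^2-(e^\top Qe)^2/2$. From $\sum_{i<j}ee^\top=pI-\mathbf 1\mathbf 1^\top$ we get
\[
\sum_{i<j}\|Qe\|^2\ge p\|Q\|_F^2-p\|Q\|^2 .
\]
Since $e^\top Qe=Q_{ii}+Q_{jj}-2Q_{ij}$ and $\operatorname{tr}Q=0$, the triangle inequality gives $\sum_{i<j}(e^\top Qe)^2\le(\sqrt p+\sqrt2)^2\|Q\|_F^2$. Hence $\sum_{i<j}\theta_{ij}^2\ge c\rho^2p^2$. As $\theta_{ij}\le C\rho$, there is a set $\Gamma$ of at least $cp^2$ pairs with $\theta_{ij}\ge c\rho$.

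The covariance of $b$ is at least $\sigma^2I$ with $\sigma^2=\kappa^{-3}$. So $b=b'+b''$, where $b'$ is Gaussian and $b''\sim N(0,\sigma^2I)$ is independent of it. Condition on $b'$ and assume $\|b'\|\le C\sqrt p$, which fails with probability at most $e^{-p}$. At least half of the pairs in $\Gamma$ have $|b'_i|,|b'_j|\le C$. For such a pair, with probability at least $c/p$, we have $b_i,b_j\in[1,2]$ and $|b_i-b_j|\le\sigma/(4p)$. Given such values, a union bound shows that with probability at least $1/2$ no other $|b_l|$ lies between them.

Thus the number of pairs in $\Gamma$ with adjacent ranks and $s_i=s_j=1$ has mean at least $cp$. Changing one coordinate changes this number by at most three. By the bounded differences inequality~\cite{blm}, it is at least $cp$ with probability $1-e^{-cp}$. At least half of these pairs can be chosen disjoint; call this set $M_0$.

Form $M$ by keeping each pair of $M_0$ independently with probability $1/2$. The columns of $W$ are orthogonal, have norm at least one, and span the orthogonal complement of the columns of $F$. Fix a kept pair $e$ and project $Qe$ onto this span. Its component along any other pair of $M_0$ survives with probability $1/2$, and its component orthogonal to all pairs of $M_0$ always survives. Hence some $M$ satisfies
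\[
\|F^\top QW\|_F^2\ge\frac14\sum_{(i,j)\in M_0}\theta_{ij}^2\ge c\rho^2p .
\]
Since $\|F^\top QW\|\le C\rho$, this matching is rich for small enough $c_1$.
\end{proof}

Let $B$ be a positive integer. Call a signed order \emph{quiet} if there exist a rich matching $M$, a set $Z$ of at most $c_1p/4$ features, signs $t\in\{\pm1\}^p$ and a vector $x\in\R^p$ such that
\begin{align}
x_i&=\bar\lambda_1t_i+s_i\bigl(o^{-1}(i)/p-a_0\bigr)&&\text{for }i\notin Z,\label{q1}\\
|(Qx)_i-(Qx)_j|&\le\rho/B&&\text{for }(i,j)\in M\text{ with }i,j\notin Z.\label{q2}
\end{align}

\begin{lemma}\label{quiet}
For $p\ge B$, there are at most $C^pB^{-c_1p/2}\,p!$ quiet signed orders, where $C$ does not depend on $B$.
\end{lemma}
\begin{proof}
Fix $s,t,Z$, for which there are at most $8^p$ choices. Fix a set $M$ of $m$ ordered pairs, for which there are at most $p!/(m!(p-2m)!)$ choices. There are $N=p-m$ units. Label a unit whose lowest rank is $j$ by $\lceil Bj/p\rceil$, and let $\ell\in\{1,\dots,B\}^N$ be the vector of labels. By \eqref{q1},
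\[
x=a+W\ell/B+x'+x'',
\]
where $a=\bar\lambda_1t-a_0s$ is fixed, $\|x'\|_\infty\le2/B$, and $x''$ is supported on $Z$.

In $\R^m$, take the coordinate vectors of the pairs that meet $Z$, together with the vectors $F^\top Qe_i$ for $i\in Z$. Let $R$ project onto the orthogonal complement of these at most $c_1p/2$ vectors. By interlacing, $RF^\top QW$ has $r\ge c_1p/2$ singular values that are at least $c_1\rho$. Moreover, \eqref{q2} gives
\[
\|RF^\top QW\ell/B+RF^\top Qa\|\le C\rho\sqrt p/B .
\]
So the projection of $\ell/B$ onto a fixed $r$-dimensional subspace lies in a fixed ball of radius $C\sqrt p/B$. The disjoint cubes of side $1/B$ centered at the admissible points $\ell/B$ therefore have total volume at most $C^pB^{-r}$. Hence at most $C^pB^{N-r}$ label vectors are admissible.

Each label is carried by at most $2p/B$ units, so a label vector corresponds to at most $(2p/B)^N$ orders. Multiply these counts, use $p^N\le e^pN!$ and $N!/(m!(p-2m)!)\le2^p$, and sum over $m$.
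\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We choose constants in the following order, each depending only on $\kappa$. Take $B$ so large that, by Lemma~\ref{quiet}, the bound \eqref{l1} for the quiet orders is at most $e^{-p}$. Take $\delta\le c_1/64$ so small that, by Lemma~\ref{rich}, the bound \eqref{l3} for the orders without a rich matching is at most $e^{-cp}$ whenever $\eta\le\delta$. Take $\eta_0\le\delta$ so small that \eqref{l2} is at most $e^{-p}$ for $\eta\le\eta_0$.

We also arrange that few coefficients change sign. Fix two times in $[0,\eta_0]$ and let $I$ be the set of features whose coefficients have opposite signs at these times. At both times $\|b-\beta\|\le C\eta_0\sqrt p$, so $\|b_I\|\le C\eta_0\sqrt p$. The probability that some set of at least $\delta p$ features satisfies this inequality is at most $2^pC^p\eta_0^{\delta p}$. We decrease $\eta_0$ until this is at most $e^{-p}$.

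Let $\Delta=\Lambda/(\rho p)$ for a large constant $\Lambda$, and consider the grid of positive multiples of $\Delta$ in $[0,\eta_0]$. By a union bound, the following holds with probability $1-e^{-cp}$. The event $\Omega$ occurs, and at most $\delta p$ coefficients have opposite signs at any two grid times. At each grid time, $p-K\le\delta p$, and the signed order has a rich matching but is not quiet.

Fix consecutive grid times $\eta$ and $\eta+\Delta$. Call a feature \emph{steady} if it is a nonzero singleton at both times, with the same rank and sign. Put $x=(u(\eta+\Delta)-u(\eta))/\Delta$. Every steady feature satisfies \eqref{q1} with $t_i=\operatorname{sign}\beta_i$. Furthermore,
\begin{equation}\label{diff}
Qx=-h'x-\frac{\beta(\eta+\Delta)-\beta(\eta)}{\Delta}.
\end{equation}
For any $L>0$, at most $Cp/L^2$ coefficients exceed $L$ in absolute value. Among the others, the differences of $s_i\beta_i$ between adjacent ranks add up to at most $2L$. Hence we can discard at most $c_1p/8$ features so that all remaining differences between adjacent ranks are at most $C/p$ at both times. For clustered Lasso, we include among the discarded features the adjacent pair with opposite signs, if there is one.

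Suppose that at most $c_1p/8$ features are not steady, and let $Z$ consist of these and the discarded features. Take a rich matching at time $\eta$. Each of its pairs outside $Z$ has $|x_i-x_j|=1/p$, so \eqref{diff} gives
\[
|(Qx)_i-(Qx)_j|\le\frac\kappa p+\frac{C\rho}{\Lambda}\le\frac\rho B
\]
once $\Lambda$ and $\rho p$ are large. The signed order at time $\eta$ is then quiet, which is a contradiction.

So more than $c_1p/8\ge8\delta p$ features are not steady. At each time, at most $2(p-K)\le2\delta p$ features fail to be nonzero singletons. At most $\delta p$ features change sign. Hence at least $3\delta p$ features are nonzero singletons at both times but have different ranks. Each of them takes part in a switch during the interval. Before that it enters a fusion as a singleton, and afterwards it leaves a split as a singleton; neither of these is a mere passage through zero. One event serves at most two features, so the interval contains at least $\delta p$ events of each type. When $\rho p$ is large, there are at least $\eta_0\rho p/(2\Lambda)$ intervals.
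\end{proof}

\section{Proofs of Theorem~\ref{upper} and Corollary~\ref{iff}}\label{appB}
This section bounds the \emph{rate} of each type of event, meaning the expected number of events per unit time. Let $f_\eta$ be the density of the coordinates $(\gamma,u/\eta)$ on a full-dimensional cell. It is a constant multiple of the Gaussian density of $z$. Fix a facet of the cell, or a section $v_i=v_j$, and apply the area formula to the map from (time, point of this wall) to $z$. We obtain
\begin{equation}\label{flux}
\text{rate of crossings in a given direction}=\int_{\text{wall}}f_\eta\cdot(\text{normal velocity})_+ .
\end{equation}
This is the Kac--Rice formula~\cite{aw} in a piecewise linear setting. Joint densities of an estimator and its subgradient were used in~\cite{zhou}, and a zero-crossing identity is applied to Lasso paths in~\cite{sharma}.

Put $\xi=\Sigma^{-1}(z-\mu)$ and $D=H-hI$, and define
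\[
V(\eta)=(\E\|\dot\beta\|^2)^{1/2},\qquad
\varepsilon(\eta)=(\E\|D\dot\beta\|^2)^{1/2}\le\rho V(\eta).
\]
Since $v$ has $K$ entries at mutual distance at least $d$, we have $\|u\|^2\ge d^2(K^3-K)/12$. Therefore
\begin{equation}\label{K}
K\le\min\bigl\{p,\ 1+C(p\|z\|/\eta)^{2/3}\bigr\}.
\end{equation}

\begin{lemma}\label{speed}
We have $V\le C\sqrt p$ and $\int_0^\infty V\dd\eta\le C\sqrt{p\log p}$. For $\eta_1\ge1$,
\[
\int_1^{\eta_1}V\dd\eta\le C\sqrt{p\log\eta_1},\qquad
\int_{\eta_1}^\infty\eta^{-1/3}V\dd\eta\le C\sqrt p\,\eta_1^{-1/3}.
\]
\end{lemma}
\begin{proof}
By \eqref{velocity}, $\|\dot\beta\|\le\kappa\|\bar w\|\le C\sqrt p$, and $\eta\dot\beta^\top H\dot\beta$ is the derivative of $u^\top H^{-1}u/2$. Hence $\int_0^\infty\eta V^2\dd\eta\le Cp$, and the displayed bounds follow from the Cauchy--Schwarz inequality. It remains to show that $\int_{p^2}^\infty V\dd\eta\le C\sqrt p$.

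Suppose $\bar w\ne0$. For OSCAR, the top group has $\bar w_g\ge1/4$. For clustered Lasso with $\beta$ not constant, the top group is positive or the bottom group is negative. If that group has size $k<p$, then $|\bar w_g|\ge(p-k)/(2p)$. In both cases $\|\bar w\|\ge1/(3\sqrt p)$. Since $\eta\|\bar w\|\le C\|z\|$, these cases have probability at most $Ce^{-c\eta^2/p}$ for $\eta\ge p^2$, and their contribution is bounded. In the remaining case $\|\bar w\|=\bar\lambda_1\sqrt p$, which contributes at most
\[
C\int_0^\infty\bar\lambda_1\sqrt p\,\Pr(C\|z\|\ge\eta\bar\lambda_1\sqrt p)^{1/2}\dd\eta\le C\sqrt p. \qedhere
\]
\end{proof}

\subsection{Splitting events}
A split is an entry into a cell through a facet $\gamma_g=0$. The vector $\chi_g=\partial\beta/\partial\gamma_g$ has entries in $\{0,\pm1\}$, and $\partial f_\eta/\partial\gamma_g=-A_gf_\eta$ with $A_g=\xi^\top H\chi_g$. So the value of $f_\eta$ on the facet is $\int_0^\infty A_gf_\eta\dd\gamma_g$. The velocity $\dot\gamma_g$ is constant on the cell, and \eqref{flux} gives the exact formula
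\begin{equation}\label{stein}
\text{splitting rate}=\E\sum_gA_g(\dot\gamma_g)_+,\qquad |A_g|\le C\sqrt p\,\|\xi\| .
\end{equation}

By \eqref{velocity}, $h\dot\beta=-\bar w-PD\dot\beta$. Thus the value of group $g$ has velocity $-(\bar w_g+r_g)/h$, where $\sum_gr_g^2\le\|D\dot\beta\|^2$ and $\bar w_0=r_0=0$. The numbers $\bar w_g$ increase along the nonzero groups. Hence $h(\dot\gamma_g)_+\le|r_g|+|r_{g+1}|$, apart from an extra term $(-\bar w_1)_+$ for $g=0$ and $(\bar w_{-1})_+$ for $g=-1$. Since $\sum_g|r_g|\le\sqrt K\|D\dot\beta\|$, the Cauchy--Schwarz inequality and \eqref{K} bound the main part of \eqref{stein} by
\begin{equation}\label{splitrate}
Cp\bigl(1+\sqrt p\min\{1,\eta^{-1/3}\}\bigr)\varepsilon(\eta).
\end{equation}
By Lemma~\ref{speed}, its integral is at most $C\rho p^2$.

The extra terms vanish for OSCAR. For clustered Lasso, suppose $\bar w_1<0$ and let $q$ be the number of nonpositive coefficients. These $q$ features, and at least one member of $G_1$, have $u_i\le\eta\bar w_1$. So $\sqrt{q+1}\,|\bar w_1|\le\|u\|/\eta$. Also $|A_0|\le|\xi^\top H\mathbf 1|+C\sqrt q\,\|\xi\|$. Together with $|\bar w_1|\le C$, this yields
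\[
\E\,|A_0|(-\bar w_1)_+\le Cp\min\{1,1/\eta\}.
\]
The inequality $\bar w_1<0$ forces $\beta$ to be nonconstant, so the range $\eta\ge p^2$ is negligible, as in Lemma~\ref{speed}. The term for $g=-1$ is symmetric. Thus the extra terms contribute at most $Cp\log p$, which proves the bound on $\E\Ts$.

\subsection{Switching events}
Call $e_i-e_j$ $(i<j)$ a \emph{root}, and for OSCAR call $e_i+e_j$ a root as well. At a switch, $e^\top u=0$ for some root $e$. Let $\beta^e(\eta)$ be the solution under the constraint $e^\top\beta=0$. It depends on $z$ only through the projection $z^\perp$ of $z$ onto $e^\perp$. Put $\tau=e^\top z$ and $Y(\eta)=e^\top H\beta^e(\eta)$.

We can write $\eta J(\beta)=\frac d2|e^\top\beta|+J'(\beta)$, where $J'$ is convex and invariant under reflection in $e^\perp$. This gives a form of the grouping property of~\cite{bondell,fn}:
\begin{equation}\label{group}
|e^\top u|<d\iff|\tau-Y|<d,\qquad\text{and then }\beta=\beta^e\text{ and }e^\top u=\tau-Y .
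\end{equation}
Indeed, if $e^\top\beta>0$, then by symmetry every subgradient of $J'$ at $\beta$ has a nonnegative inner product with $e$, so $e^\top u\ge d$. The case $e^\top\beta<0$ is similar. Thus $|e^\top u|<d$ forces $\beta=\beta^e$. Conversely, constrained optimality and symmetry show that the projection $u^\perp$ of $z-H\beta^e$ onto $e^\perp$ lies in $\partial J'(\beta^e)$. So $z-H\beta^e=u^\perp+(\tau-Y)e/2$ lies in $\eta\,\partial J(\beta^e)$ whenever $|\tau-Y|\le d$.

Given $z^\perp$, the variable $\tau$ has a normal density $\phi$ with variance in $[c,C]$. By \eqref{group}, the switching rate for $e$ is $\E[\phi(Y)|\dot Y|]$. Let $t=\min\{\eta,1\}/p$. For $0\le t'\le1$ we have $\phi(Y+t')+\phi(Y-t')\ge c\phi(Y)$, so
\[
\phi(Y)\le Ct^{-1}\Pr(|\tau-Y|<t\mid z^\perp).
\]
On the event $|\tau-Y|<t$, we have $\beta=\beta^e$ near $\eta$, and hence $\dot Y=e^\top D\dot\beta$. Let $N_i$ count the roots that involve $i$ and satisfy $|e^\top u|<t$. Then
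\begin{equation}\label{switchrate}
\text{switching rate}\le Ct^{-1}\,\E\sum_iN_i\,|(D\dot\beta)_i| .
\end{equation}

A given root satisfies $|e^\top u|<t$ with probability at most $Ct$. If two distinct roots $e,e'$ both do, then $\beta$ is the solution constrained to $\{e,e'\}^\perp$. Given the projection of $z$ onto that subspace, $(e^\top z,e'^\top z)$ must then lie in a fixed square of side $2t$. This has probability at most $Ct^2$. Hence $\E N_i^2\le Cpt$, and \eqref{switchrate} is at most
\[
Cp^{3/2}\min\{\eta,1\}^{-1/2}\varepsilon(\eta).
\]
Integrating with Lemma~\ref{speed} completes the proof of Theorem~\ref{upper}.

\subsection{Proof of Corollary~\ref{iff}}
If $\bar\rho$ stays away from zero along a subsequence, then Theorem~\ref{lower} applies there with a larger $\kappa$, and the expected count is not $o(p^2)$.

Now let $\bar\rho\to0$, so that $\|D\|_F^2=o(p)$. By \eqref{net}, \eqref{splitrate} and Lemma~\ref{speed}, it suffices to show that $\int_0^{\eta_1}\varepsilon^2\dd\eta=o(p)$ for each fixed $\eta_1$.

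Let $\beta^0$ be the path for the same $z$, with Gram matrix $hI$ and $\bar\lambda_1=0$. It is an odd and $\kappa$-Lipschitz function of $z$, so it has mean zero. The Gaussian Poincar\'e inequality~\cite{blm}, applied to each row of $D$, gives $\E\|D\beta^0\|^2\le C\|D\|_F^2=o(p)$. Moreover, $\beta^0$ solves the original problem with $z$ replaced by $z+D\beta^0+\eta\bar\lambda_1\operatorname{sign}(\beta^0)$. Hence $\E\|\beta-\beta^0\|^2=o(p)$ at each fixed time.

Divide $[0,\eta_1]$ into intervals $I$ of a fixed length $\Delta$. Let $[\,\cdot\,]_I$ denote the increment over $I$, and put $m=[\beta^0]_I/\Delta$. Then $\|m\|\le C\sqrt p$ and $\E\|Dm\|^2=o(p)$. By \eqref{velocity},
\[
\int_I(\dot\beta-m)^\top H(\dot\beta-m)\dd\eta=-[J(\beta)]_I-2m^\top H[\beta]_I+\Delta\,m^\top Hm .
\]
The function $J$ is $C\sqrt p$-Lipschitz and $\bar\lambda_1\to0$. So each term on the right is, in expectation, within $o(p)$ of the corresponding term for $\beta^0$. The expectation of the left side is therefore $h\,\E\int_I\|\dot\beta^0-m\|^2\dd\eta+o(p)$.

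Apart from passages through zero, the path $\beta^0$ has no splits, because all $r_g$ vanish for it. At each fusion, $\dot\beta^0=-\bar w/h$ is projected orthogonally onto the smaller pattern space. By the Pythagorean theorem,
\[
\int_I\|\dot\beta^0-m\|^2\dd\eta\le-\Delta\bigl[\|\dot\beta^0\|^2\bigr]_I .
\]
These bounds telescope to at most $C\Delta p$. Thus $\int_0^{\eta_1}\varepsilon^2\dd\eta\le C\Delta p+o(p)$, and $\Delta$ is arbitrarily small. \qed

\section{Proof of Theorem~\ref{balance}}\label{appC}
This section first compares the events for a uniformly distributed point of a permutohedron, and then reduces the theorem to that case. Let $\Pi_k$ be the centered permutohedron with unit spacing. Its $(k-1)$-dimensional volume is $k^{k-3/2}$ (see, e.g.,~\cite{postnikov}). For each nonempty proper subset $S$ of $\{1,\dots,k\}$, of size $m$, it has a facet
\[
\nu_S:=\sum_{i\in S}\nu_i=\frac{m(k-m)}2,
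\]
which is congruent to $\Pi_m\times\Pi_{k-m}$. For $\omega\in\R^k$ with zero sum, put
\[
\alpha_S=\frac{m^{m-2}(k-m)^{k-m-2}}{k^{k-2}},\qquad
\Phi(\omega)=\sum_S\alpha_S(\omega_S)_+,\qquad
\Psi(\omega)=\frac1k\sum_{i<j}|\omega_i-\omega_j| .
\]

\begin{lemma}\label{perm}
A uniform point of $\Pi_k$ moving with velocity $\omega$ exits through the facet $S$ at rate $\alpha_S(\omega_S)_+$. It crosses the mirror $\nu_i=\nu_j$ at rate $|\omega_i-\omega_j|/k$. Moreover, $\frac k2\Phi\le\Psi\le3k\Phi$, and $\Phi=\Psi$ for $k=2$.
\end{lemma}
\begin{proof}
The normal velocity at the facet is $\omega_S\sqrt{k/(m(k-m))}$. Multiplying its positive part by the ratio of the volumes gives the first claim.

For $e=e_i-e_j$, Cayley's formula shows that $k^{k-2}\Phi(e)$ counts the forests of two trees that separate $i$ from $j$. These correspond to the spanning trees that contain the edge $ij$, so $\Phi(e)=2/k$. By symmetry, each line parallel to $e$ that meets $\Pi_k$ crosses the mirror inside $\Pi_k$ once, and it exits once. So the mirror rate for velocity $e$ is also $2/k$. This rate is proportional to $|\omega_i-\omega_j|$, which gives the second claim.

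The function $\Phi$ is even and sublinear, and $\omega=k^{-1}\sum_{i<j}(\omega_i-\omega_j)(e_i-e_j)$. Hence $\Phi\le(2/k)\Psi$, with equality for $k=2$. For $k\ge3$, the singletons and their complements give
\[
\Phi(\omega)\ge\frac{(1-1/k)^{k-3}}{k}\|\omega\|_1\ge\frac{\Psi(\omega)}{3k}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{balance}]
Fix $k\ge2$ and $\eta_1\ge1$, and first consider times $\eta\le\eta_1$. In this part, $C'$ may depend on $k$ and $\eta_1$. For a nonzero group $G$ of size $k$, let $\nu\in\Pi_k$ be the centered version of $v_G/d$, and let $\omega$ be the centered version of $\dot v_G$. Then
\[
\dot\nu=(\omega-\nu/p)/d .
\]
The vector $\omega$ is constant on the cell. Since $s_i\dot\beta_i$ is constant on $G$, it is also the centered version of $(-s_i(D\dot\beta)_i)_{i\in G}$. Hence $\sum_G\|\omega\|_1\le C\rho p$.

An exit of $\nu$ through the facet $S$ is a split into $S$ and $G\setminus S$. An entry through that facet is a fusion of these two sets, and a mirror crossing is a switch. Suppose for the moment that $f_\eta$ did not depend on $\nu$. Then \eqref{flux} and Lemma~\ref{perm} would give the following rates per group:
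\[
\frac{\alpha_S}{d}\Bigl(\omega_S-\frac{m(k-m)}{2p}\Bigr)_+,\qquad
\frac{\alpha_S}{d}\Bigl(\omega_S+\frac{m(k-m)}{2p}\Bigr)_+,\qquad
\frac{\Psi(\omega)}d .
\]
These are the rates of exit through $S$, of entry through $G\setminus S$, and of switching. Their sum over all subsets and all groups of size $k$ is at most $C'(\rho p^2+p)/\eta$.

In fact, changing $\nu$ with all other coordinates fixed moves $z$ by at most $C'\eta/p$. It therefore changes $\log f_\eta$ by at most $L=C'\eta(1+\|\xi\|)/p$, and $\E(e^L-1)\le C'\eta/\sqrt p$. So the true rates differ from the expected sums of the rates above by at most $C'(\rho p^2+p)/\sqrt p$.

Next, dropping the terms $m(k-m)/(2p)$ costs at most $C'/\eta$ per group. Each group of size $k$ supports a root with $\beta=\beta^e$ and $|\tau-Y|\le kd$. Thus the expected number of such groups is at most $C'p\eta$, and the cost is at most $C'p$ per unit time. After this step, the exit rate through $S$ equals the entry rate through $G\setminus S$, and the total splitting rate of the group is $\Phi(\omega)/d$. Lemma~\ref{perm} now gives \eqref{b1} and \eqref{b2} for the events with $\eta\le\eta_1$.

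By \eqref{splitrate} and Lemma~\ref{speed}, the expected number of splits after time $\eta_1$ is at most $C\rho p^2\eta_1^{-1/3}+o(\rho p^2)$. The number of fusions after that time exceeds the number of splits by at most $p$. For switches in nonzero groups of size $k$, the sum in \eqref{switchrate} may be restricted to those groups, because the group in which a switch occurs is determined by $\beta^e$. The restricted sum is at most $2k\sqrt{kK}\|D\dot\beta\|$. So for $\eta\ge1$ the rate of these switches also obeys \eqref{splitrate}, with a constant depending on $k$. Letting $p\to\infty$ and then $\eta_1\to\infty$ proves \eqref{b1} and \eqref{b2}.

Finally, a split of $G_0$, or of a group larger than $2k$, opens a gap adjacent to zero or to a group larger than $k$. There are at most $2p/k+2$ such gaps. Restricting \eqref{stein} to them shows that the expected number of these splits before time $\eta_1$ is at most $C\eta_1\rho p^2/\sqrt k+o(\rho p^2)$. Summing the first inequality of \eqref{b2} over the sizes $2,\dots,2k$, we obtain
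\[
\E\Ts\le\E\Tw+C\rho p^2\bigl(\eta_1k^{-1/2}+\eta_1^{-1/3}\bigr)+o(\rho p^2).
\]
Letting $p$, $k$ and $\eta_1$ tend to infinity in this order proves \eqref{b3}.
\end{proof}

\end{document}
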